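# A Short Proof of Local Stability for Planar Herding with a Single Herder

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pursuer revolves about a target and repels any number of evaders by an inverse square law. Its distance from the target depends exponentially on that of one designated evader. Under a condition on the feedback gain and the initial radii, Singh and Chakraborty's main theorem gives a unique locally asymptotically stable limit cycle, which shrinks to the target as the angular velocity grows. A short, self-contained proof is given under the same condition. A right triangle locates the equilibria in the rotating frame, and its legs are axes in which one $2\times2$ matrix decides the stability of every evader. The same matrix settles circular pursuit. An intermediate claim of the original paper is also corrected: under the same condition, $n$ evaders have $2^{n-1}$ equilibria, of which exactly one is stable.

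## I. Introduction

Herding means steering agents that cannot be commanded, using only their tendency to flee. It has been studied with robots and live flocks [1] and through models of sheepdogs [2]; see [3] for a survey. Convergence guarantees exist for teams of herders [4] and for one herder that switches between evaders [5]. Motions in which a driver circles outside a single evader are analyzed in [6] for a second-order model.

Singh and Chakraborty showed that one revolving pursuer can hold many evaders near a target. They proposed a circular law in [7] and a spiraling feedback law in [8]. Their main result is [8, Thm. 16], together with the supporting [8, Thms. 13, 15] and the consequence [8, Cor. 17]. Their proof counts roots with Descartes' rule for power series and fixes the sign of the equilibrium angle by a separate argument. It then estimates two Jacobians in polar coordinates, one per appendix. The circular law takes Cardano's formulas and a third appendix with four lemmas. We know of no other proof.

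In this paper, we also linearize, but along the legs of the right triangle formed by the target, an evader and the pursuer. In these axes the repulsion has a diagonal derivative, and the feedback can only lower the trace and raise the determinant. The theorem then follows from one inequality, $\rho(r)>\sqrt3\,r$, where $\rho(r)$ is the pursuer's radius when the designated evader has radius $r$.

The results are as follows. Items 1–3 concern the spiraling law under hypothesis (H) of [8], recalled in Section II.

1. There is a locally exponentially stable limit cycle on which all evaders travel together around a circle of radius $r^\star$. No other periodic solution is asymptotically stable (Theorem 9).
2. The radius is $O(1/\omega)$, where $\omega$ is the pursuer's angular velocity (Corollary 10).
3. There are exactly $2^{n-1}$ equilibria in the rotating frame (Theorem 7). The claim in [8, Thm. 13] that there is only one is therefore false for $n\ge2$, although the main theorem stands.
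4. Under the circular law with $\omega$ above an explicit threshold, each evader has one stable equilibrium and one saddle (Theorem 11).

As in the theorems of [8], stability is local and the parameters of the pursuit law are held fixed. We do not estimate regions of attraction.

The model, the rotating frame, the equilibrium equation and the block triangular linearization are taken from [8]. So is the threshold $\sqrt3$, which appears there for the non-designated evaders and for circular pursuit. The right triangle is familiar from Hathaway's circular pursuit problem [9], [10, Sec. 6], and a complex moving-frame equation for pure pursuit is used in [11]. The derivative of an inverse square field is the classical tidal tensor. The proof of Theorem 9 adapts the standard time-shift argument for periodic solutions of autonomous systems.

## II. Preliminaries and Problem Formulation

Identify the plane with $\mathbb C$, write $j=\sqrt{-1}$, and place the target at $0$. The pursuer is at $z_p$. The evaders $e_0,\dots,e_{n-1}$ are at $z_0,\dots,z_{n-1}$, and $r_i=|z_i|$.

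### A. Evader Kinematics

For a constant $k>0$, the evaders move according to

$$\dot z_i=F(z_i-z_p),\qquad F(s)=\frac{ks}{|s|^3}\quad(s\ne0).\tag{1}$$

### B. Problem Formulation

The pursuer follows the law

$$z_p=\rho(r_0)\,e^{j\omega t},\qquad \rho(r)=Re^{k_1(r-\kappa)},\tag{2}$$

with $R,\omega>0$ and $k_1,\kappa\ge0$. In [8], $e_0$ is the evader that starts farthest from the target and $\kappa$ is its initial radius. The stability theorems there treat $\kappa$ as a fixed parameter, and so do we. The hypothesis for the spiraling law is

$$k_1>0,\qquad 2k_1^2R^2>1,\qquad \kappa<\frac{\ln(2k_1^2R^2)}{2k_1}.\tag{H}$$

It gives $k_1\rho(0)>1/\sqrt2$. Since $e^x\ge ex$ and $e^2>6$, it follows that

$$\rho(r)\ \ge\ e\,k_1\rho(0)\,r\ >\ \sqrt3\,r\qquad\text{for all } r>0.\tag{3}$$

The problem is to find all asymptotically stable periodic solutions of (1)–(2). Stability is meant in the sense of Lyapunov.

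### C. Coordinate Frames

Put $w_i=e^{-j\omega t}z_i=r_ie^{j\psi_i}$. Since $F$ commutes with rotations, (1)–(2) become the autonomous system

$$\dot w_i=F\big(w_i-\rho(r_0)\big)-j\omega w_i,\qquad i=0,\dots,n-1.\tag{4}$$

The change of frame preserves distances, so a solution has the same stability properties in both frames. The only outside result we use is Lyapunov's indirect method.

**Proposition 1** ([12, Thm. 4.7, Cor. 4.3]). *Consider an equilibrium of a vector field that is smooth near it. If the Jacobian is Hurwitz, meaning that all its eigenvalues have negative real part, the equilibrium is locally exponentially stable. If some eigenvalue has positive real part, it is unstable.*

## III. Herding of a Single Evader

The equation for $e_0$ in (4) involves no other evader, so we treat it first. The two lemmas of this section apply to every evader and do not need (H).

### A. Equilibrium Points

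Call $w$ a *rest point* for the pursuer radius $p>0$ if $F(w-p)=j\omega w$. Since $F$ never vanishes, a rest point is nonzero.

**Lemma 2.** *A point $w=re^{j\psi}$ with $r>0$ is a rest point for $p$ if and only if*

$$r(p^2-r^2)=\frac k\omega,\qquad \psi=\arccos\frac rp.\tag{5}$$

*In that case $c:=\tan\psi>0$ satisfies*

$$w-p=jcw,\qquad p^2=(1+c^2)r^2,\qquad \frac{k}{|w-p|^3}=\frac\omega c.\tag{6}$$

*Proof.* The vectors $F(w-p)$ and $j\omega w$ point the same way exactly when $w-p=jcw$ for some $c>0$. Written as $p=(1-jc)w$, this says that $\psi=\arctan c$ and $p^2=(1+c^2)r^2$. Equivalently, $r<p$ and $\psi=\arccos(r/p)$. Then $|w-p|^2=c^2r^2=p^2-r^2$, so the two vectors have equal length exactly when $k/(p^2-r^2)=\omega r$. This proves (5), and $k/(cr)^2=\omega r$ gives the last identity in (6). ∎

Thus the target, the evader and the pursuer form a triangle with a right angle at the evader. Call a rest point *inner* if $p>\sqrt3\,r$ and *outer* if $p<\sqrt3\,r$. By (6), these conditions mean $c^2>2$ and $c^2<2$, respectively.

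For fixed $p$, the function $r(p^2-r^2)$ increases strictly on $[0,p/\sqrt3]$ and decreases strictly to $0$ on $[p/\sqrt3,p]$. Hence, *if $p$ has an inner rest point, it has exactly one other rest point, and that one is outer.*

**Theorem 3.** *Assume (H). For all $k,\omega>0$, the equation for $e_0$ has exactly one equilibrium $w^\star=r^\star e^{j\psi^\star}$. Here $r^\star$ is the only positive root of*

$$g(r):=r\big(\rho(r)^2-r^2\big)=\frac k\omega,\tag{7}$$

*and $\psi^\star=\arccos(r^\star/R^\star)\in(0,\pi/2)$, where $R^\star=\rho(r^\star)$. The point $w^\star$ is an inner rest point for $R^\star$.*

*Proof.* By Lemma 2 with $p=\rho(r)$, the equilibria correspond one-to-one to the positive roots of (7). By (3), for $r>0$ we have $g(r)>2r^3$ and

$$g'(r)=\big(\rho(r)^2-3r^2\big)+2k_1r\rho(r)^2>0.$$

So $g$ increases strictly from $0$ to $\infty$, and (7) has exactly one positive root. The point $w^\star$ is inner by (3). ∎

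### B. Stability of the Equilibrium Point

**Lemma 4.** *Let $k_1\ge0$. At any equilibrium of (4), the Jacobian is block triangular, with one $2\times2$ diagonal block for each evader.*

1. *If $e_i$ is at an inner rest point, its block is Hurwitz.*
2. *If $e_i$ is at an outer rest point, and $i\ge1$ or $k_1=0$, its block has one positive and one negative eigenvalue.*

*Proof.* The field (4) is smooth near the equilibrium because $w_0\neq0$. The Jacobian is block triangular because $\dot w_i$ depends only on $w_i$ and $w_0$.

Fix $i$, and let $w$ be the position of $e_i$. Put $p=\rho(r_0)$ and $s=w-p$. By (6), $s=jcw$, and $a:=k/|s|^3$ satisfies $\omega=ac$.

Differentiating $ks/|s|^3$ shows that $DF(s)$ multiplies vectors perpendicular to $s$ by $a$, and vectors parallel to $s$ by $-2a$. Here $w$ is perpendicular to $s$ and $jw$ is parallel to it. So, for real $\alpha,\beta$,

$$DF(s)\big[w(\alpha+j\beta)\big]=aw(\alpha-2j\beta).\tag{8}$$

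Now move $e_i$ alone to $w(1+\xi+j\eta)$, with $\xi,\eta$ real. Set $\mu=k_1r_0$ if $i=0$, and $\mu=0$ otherwise. To first order, $r_i$ changes by $r_i\xi$. Since $\rho'=k_1\rho$, the pursuer radius changes by $\mu\xi p=\mu\xi(1-jc)w$. Hence $s$ changes by

$$w\big[(1-\mu)\xi+j(\eta+c\mu\xi)\big].$$

Applying (8) in (4) and dividing by $w$ gives

$$\dot\xi+j\dot\eta=a\big[(1-\mu)\xi-2j(\eta+c\mu\xi)\big]-jac(\xi+j\eta).$$

The block is therefore $aM$, where $a>0$ and

$$M=\begin{bmatrix}1-\mu&c\\-c(1+2\mu)&-2\end{bmatrix},\qquad
\begin{aligned}\operatorname{tr}M&=-(1+\mu),\\ \det M&=(c^2-2)+2\mu(1+c^2).\end{aligned}\tag{9}$$

Since $\mu\ge0$, the trace is negative. If $c^2>2$, the determinant is positive, which proves claim 1. If $c^2<2$ and $\mu=0$, the determinant is negative, which proves claim 2. ∎

**Theorem 5.** *Assume (H). For all $k,\omega>0$, the equilibrium $w^\star$ of $e_0$ is locally exponentially stable.*

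*Proof.* It is inner by Theorem 3, so Lemma 4 with $n=1$ and Proposition 1 apply. ∎

**Remark 6.** For $e_0$, (6) and (9) give $r_0^2\det M=g'(r_0)$. This explains why one inequality yields both uniqueness and stability.

## IV. Herding of Multiple Evaders

We now return to the full system (4), with any $n\ge1$.

### A. Equilibrium Points and Their Stability

**Theorem 7.** *Assume (H). For all $k,\omega>0$, system (4) has exactly $2^{n-1}$ equilibria. The equilibrium $(w^\star,\dots,w^\star)$ is locally exponentially stable, and all the others are unstable.*

*Proof.* By Theorem 3, the equilibria are the states in which $w_0=w^\star$ and every other evader is at a rest point for $R^\star$. There are exactly two such rest points, the inner point $w^\star$ and an outer point. This gives $2^{n-1}$ equilibria.

If every evader is at $w^\star$, all diagonal blocks are Hurwitz by Lemma 4. Otherwise some $e_i$ with $i\ge1$ is at the outer point, and its block has a positive eigenvalue. Proposition 1 completes the proof. ∎

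**Remark 8.** The uniqueness of the equilibrium claimed in [8, Thm. 13] comes from a sign error in [8, eq. (22)]. The second factor there should be $r_i^{\star2}+r_i^\star r_0^\star+r_0^{\star2}-R^{\star2}$, which can vanish. For example, take $R=\sqrt7$, $k=6$ and $k_1=\kappa=\omega=1$. Then (H) holds, $r^\star=1$ and $R^\star=\sqrt7$. Both $r=1$ and $r=2$ solve $r(7-r^2)=6$, so $e_1$ can rest at either radius.

### B. Translation to the Fixed Frame

We can now prove the main theorem, [8, Thm. 16]. In [8], uniqueness is argued among the cycles that come from equilibria of (4). The proof below covers all periodic solutions.

**Theorem 9.** *Assume (H). For all $n\ge1$ and $k,\omega>0$, system (1)–(2) has exactly one asymptotically stable periodic solution, the limit cycle*

$$L:\qquad z_i(t)=r^\star e^{j(\psi^\star+\omega t)},\qquad i=0,\dots,n-1.$$

*It is locally exponentially stable. Along every solution that converges to $L$, the pursuer's radius tends to $R^\star$.*

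*Proof.* In the rotating frame, $L$ is the equilibrium $(w^\star,\dots,w^\star)$, so it is locally exponentially stable by Theorem 7. If $r_0\to r^\star$, then $\rho(r_0)\to R^\star$.

Conversely, let $\mathbf z=(z_0,\dots,z_{n-1})$ be an asymptotically stable periodic solution, and put $\mathbf w(t)=e^{-j\omega t}\mathbf z(t)$. Since (4) is autonomous, $\mathbf w(t+\tau)$ is also a solution. For small $\tau>0$ it starts close to $\mathbf w(0)$, so

$$\|\mathbf w(t+\tau)-\mathbf w(t)\|=\|e^{-j\omega\tau}\mathbf z(t+\tau)-\mathbf z(t)\|\longrightarrow0\qquad(t\to\infty).$$

This quantity is periodic in $t$, so it vanishes identically. As this holds for all small $\tau>0$, the solution $\mathbf w$ is constant. It is thus a stable equilibrium of (4), and Theorem 7 gives $\mathbf z=L$. ∎

The next bound implies [8, Lem. 14 and Cor. 17].

**Corollary 10.** *Under (H), $r^\star<3kk_1^2/\omega$. In particular, for any $\epsilon>0$, the radius of $L$ is less than $\epsilon$ whenever $\omega>3kk_1^2/\epsilon$.*

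*Proof.* By (7), (3) and $R^\star\ge\rho(0)>1/(\sqrt2\,k_1)$,

$$\frac k\omega=r^\star\big(R^{\star2}-r^{\star2}\big)>\frac23\,r^\star R^{\star2}>\frac{r^\star}{3k_1^2}.\qquad∎$$

## V. The Circular Herding Law

When $k_1=0$, the pursuer stays at radius $R$ and the evaders move independently. Lemmas 2 and 4 then recover [8, Thms. 20, 23, 26] with no new linearization.

**Theorem 11.** *Let $k_1=0$ and $k/(\omega R^3)<2/(3\sqrt3)$. Each evader has exactly two equilibria in the rotating frame. Their radii satisfy*

$$0<r_{\rm in}<R/\sqrt3<r_{\rm out}<R,$$

*and their angles are $\arccos(r_{\rm in}/R)$ and $\arccos(r_{\rm out}/R)$. The inner one is locally exponentially stable and the outer one is a saddle. In the fixed frame they are a stable and an unstable circular limit cycle. Moreover, $r_{\rm in}<3k/(2\omega R^2)$.*

*Proof.* The function $r(R^2-r^2)$ vanishes at $0$ and takes the value $2R^3/(3\sqrt3)>k/\omega$ at $R/\sqrt3$. By Lemma 2 there is an inner rest point, and hence exactly one other, which is outer. Lemma 4 and Proposition 1 give their stability types. Finally, $k/\omega=r_{\rm in}(R^2-r_{\rm in}^2)>\frac23R^2r_{\rm in}$. ∎

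## VI. Conclusion

For both pursuit laws, the matrix (9) shows that an equilibrium is locally stable when the pursuer is more than $\sqrt3$ times as far from the target as every evader. Hypothesis (H) guarantees this ratio for the designated evader, and the same inequality makes its equilibrium unique. The other evaders are stable when they share that position and unstable at their only alternative. Which initial configurations converge to the limit cycle is examined numerically in [8] and is not settled here.

## References

[1] R. Vaughan, N. Sumpter, J. Henderson, A. Frost, and S. Cameron, "Experiments in automatic flock control," *Robotics and Autonomous Systems*, vol. 31, pp. 109–117, 2000.

[2] D. Strömbom *et al.*, "Solving the shepherding problem: heuristics for herding autonomous, interacting agents," *J. R. Soc. Interface*, vol. 11, 20140719, 2014.

[3] N. K. Long, K. Sammut, D. Sgarioto, M. Garratt, and H. A. Abbass, "A comprehensive review of shepherding as a bio-inspired swarm-robotics guidance approach," *IEEE Trans. Emerg. Topics Comput. Intell.*, vol. 4, pp. 523–537, 2020.

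[4] A. Pierson and M. Schwager, "Controlling noncooperative herds with robotic herders," *IEEE Trans. Robotics*, vol. 34, pp. 517–525, 2018.

[5] R. A. Licitra, Z. I. Bell, and W. E. Dixon, "Single-agent indirect herding of multiple targets with uncertain dynamics," *IEEE Trans. Robotics*, vol. 35, pp. 847–860, 2019.

[6] D. Ko and E. Zuazua, "Asymptotic behavior and control of a 'guidance by repulsion' model," arXiv:1911.01133, 2019.

[7] R. K. Singh and D. Chakraborty, "Planar herding of multiple evaders by a single pursuer," in *Proc. 63rd IEEE Conf. Decision and Control*, 2024, pp. 7375–7380.

[8] R. K. Singh and D. Chakraborty, "Planar herding of multiple evaders with a single herder," arXiv:2505.10048, 2025.

[9] A. S. Hathaway, solution of Problem 2801, *Amer. Math. Monthly*, vol. 28, 1921.

[10] S. Yoshihara, "Elliptical pursuit and evasion: extended version," arXiv:2401.06338, 2024.

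[11] S. Yoshihara, "Dynamical systems in elliptical pursuit and evasion," arXiv:2605.07217, 2026.

[12] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.
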